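# Election Coding with Many Workers: Two Thresholds for Beating Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

An election code protects SignSGD against Byzantine attacks: each worker reports the majority sign of several data partitions, and the master takes the majority of the reports. This paper determines how many Byzantine workers such a code can perfectly tolerate when $n$ workers share $k$ partitions and each holds at most $\ell$ of them. For fixed odd $\ell\ge5$ and large odd $k$, there are three regimes. Up to a constant times $k^2$ workers, repetition is exactly optimal. For $k^2\ll n\ll k^3$, the optimal gain over repetition tends to $3/2$, whatever the value of $\ell$. For $n\gg k^3$, it tends to the gain of a random code, which grows like $\sqrt{2\ell/\pi}$. The same holds for growing loads $\ell\le k^{1/10}$, with the second threshold at $k^{3-o(1)}/\ell$. As a consequence, writing the majority of $k$ bits as a majority of majorities of exactly $\ell$ distinct bits takes $\Theta(k^2)$ gates for $\ell=3$, but $\Theta(k^3)$ gates for every fixed odd $\ell\ge5$.

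## 1 Introduction

SignSGD with majority vote [2] sends one bit per worker and coordinate. When the vote is close, one corrupted bit reverses the update. Sohn, Han, Choi and Moon [1] introduced Election Coding to prevent this. Their deterministic codes recover the exact majority of the partition signs despite $b$ Byzantine workers. These codes use as many workers as partitions, and many of the workers must process the whole data set.

Remark 2 of [1] asks what changes when the number of workers $n$ differs from the number of partitions $k$, and discusses this for random codes under a noise model. We study the question for perfect tolerance. With many weak workers, the obvious scheme is repetition, which gives each partition to $2b+1$ workers of its own. How much better can an election code do?

Consider five voters and fifteen polling stations. If each voter uses three stations of her own, the result survives one fraudulent station, but not two. Now seat the voters at a round table. For each pair of neighbors and each third voter, open a station that reports the majority of these three. This also takes fifteen stations, but the true winner always carries at least ten, so two frauds are tolerated. We show that codes of this kind are asymptotically optimal over a wide range of $n$, even when much larger stations are allowed.

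**Main contributions:** Let $\lambda^\star$ be the largest lead that a code with at most $n$ workers and load at most $\ell$ can guarantee to the true winner. Then $b$ Byzantines can be tolerated exactly when $2b+1\le\lambda^\star$. For odd $k\to\infty$ and odd $3\le\ell\le k^{1/10}$, we prove the following, where $c_0>0$ is absolute and $\varepsilon>0$ is any fixed number.

| Number of workers | $\lambda^\star$ | Attained by |
|---|---|---|
| $k\le n\le c_0k^2$ | $\lfloor n/k\rfloor$ | repetition |
| $k^2\ll n\le k^{3-\varepsilon}/\ell$ | $(3/2+o(1))\,n/k$ | cycle codes of load 3 |
| $n\gg k^3/\ell$ | $(1+o(1))\,a_\ell\, n/k$ | random codes of load $\ell$ |

Here $a_3=3/2$, $a_5=15/8$ and $a_\ell\sim\sqrt{2\ell/\pi}$. For fixed $\ell$, the middle row extends to all $n=o(k^3)$. The main work is the converse for that row. In this range, a code that merely computes the majority correctly, with no attack at all, must give all but $o(n)$ of its workers at most three partitions.

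**Related works:** Redundant computation against Byzantine workers appears in Draco [3] for real gradients and in [1] for signs. Roozbehani and Polyanskiy [4] compare sparse majority codes with repetition for a different task, the recovery of individual bits under erasures.

An election code is also a depth-two majority circuit. Kulikov and Podolskii [5], Engels et al. [6] and Posobin [7] study such circuits with a common fan-in bound below $k$ on both layers. Amano [8] relates constructions in that model to expanders. The closest lower bound is due to Hrubeš et al. [9], who show that a balancing family on $k-1$ points has at least $k/2-o(k)$ members. Applied to the workers holding one partition, this gives $n=\Omega(k^2/\ell)$ when all loads equal $\ell$ and $3\le\ell<k$. For fixed $\ell$, our quadratic lower bounds can therefore also be derived from [9]. To our knowledge, their independence of $\ell$, the value $3/2$ and the cubic lower bounds are new.

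Several ingredients are borrowed. The averaging bound in Lemma 1 is the influence argument of [5, 7], and Proposition 2 is a standard sampling argument. Moving from a random point along the gradient follows [10, 11], and bounding that gradient by a polynomial inequality follows [12].

**Notations:** We write $[k]=\{1,\dots,k\}$, $m^T=\prod_{u\in T}m_u$ and $R+u=R\cup\{u\}$. A *$d$-set* is a $d$-element subset of $[k]$. We set $\operatorname{sign}(0)=0$. The letters $c,C$ denote positive constants that may change from line to line, and $x\ll y$ means $x/y\to0$.

## 2 Election Coding with more workers than partitions

### 2.1 Preliminary: hierarchical voting

We use the majority encoders and the majority decoder of [1]. Fix a coordinate, and let $m\in\{\pm1\}^k$ list the signs of the $k$ partitions, with $k$ odd. The master wants the sign of $S(m)=\sum_u m_u$.

A *code* is a list of sets $P_1,\dots,P_n\subseteq[k]$, with repeats allowed. The *load* $\ell_i=|P_i|$ is odd and at most an odd number $\ell$. Worker $i$ reports $\operatorname{maj}(m_{P_i})$, and the master takes the sign of the sum of the reports. A tie counts as a failure.

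**Definition 1.** The *tally* and the *margin* of a code are
$$F(m)=\sum_{i=1}^n\operatorname{maj}(m_{P_i}),\qquad \lambda=\min_{S(m)>0}F(m).$$
We write $\lambda^\star(n,k,\ell)$ for the largest margin of a code with at most $n$ workers.

The tally is odd and monotone, so the minimum is attained on $S(m)=1$. Each flipped report moves the tally by 2. Hence a code is perfectly $b$-Byzantine tolerant if and only if $\lambda\ge2b+1$.

### 2.2 The optimal margin

For even $j$ let $\beta_j=2^{-j}\binom j{j/2}$, and for odd $s$ let $a_s=s\beta_{s-1}$. The sequence $a_s$ is increasing, with $a_1=1$, $a_3=3/2$ and $c\sqrt s\le a_s\le\sqrt s$.

**Theorem 1 (Three regimes).** *There is an absolute constant $c_0>0$ with the following property. Let $k\to\infty$ through odd integers, and let $\ell=\ell(k)$ be odd with $3\le\ell\le k^{1/10}$.*

*(a) If $k\le n\le c_0k^2$ and $k$ is large enough, then $\lambda^\star=\lfloor n/k\rfloor$.*

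*(b) Suppose $n/k^2\to\infty$. Suppose also that either $n\le k^{3-\varepsilon}/\ell$ for a fixed $\varepsilon>0$, or $\ell$ is fixed and $n=o(k^3)$. Then $\lambda^\star=(3/2+o(1))\,n/k$.*

*(c) If $n\ell/k^3\to\infty$, then $\lambda^\star=(1+o(1))\,a_\ell\, n/k$.*

**Corollary 1.** *Let $n_{\min}(k,\ell)$ be the least number of workers in a code with positive margin and all loads exactly $\ell$. Then $n_{\min}(k,3)=\Theta(k^2)$, while $n_{\min}(k,\ell)=\Theta(k^3)$ for each fixed odd $\ell\ge5$. For all odd $5\le\ell\le k^{1/10}$, we have $n_{\min}(k,\ell)=k^{3-o(1)}/\ell$.*

All proofs are in the appendices.

## 3 Codes that beat repetition

We first record what a worker contributes on average. Let $\deg(T)$ be the number of workers with $T\subseteq P_i$, and define
$$\mu=\frac1k\sum_i\sqrt{\ell_i},\qquad w(T)=\sum_{i:\,T\subseteq P_i}\ell_i^{-|T|/2}.$$

**Lemma 1 (Averaging).** *Let $m$ be uniform on $\{S=1\}$, and let $|P|=s\le k/2$ be odd. Then $\mathbb E\operatorname{maj}(m_P)=\gamma_sa_s/k$, where $\gamma_1=1$ and $1\le\gamma_s\le1+Cs/k$. Hence every code with $\ell\le k/2$ satisfies*
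$$\lambda\le\frac{1+C\ell/k}{k}\sum_ia_{\ell_i}.\tag{1}$$
*If also $\lambda\ge1$, then $w(\{u\})\le C\mu$ for every $u\in[k]$.*

### 3.1 Cycle codes

Choose $q$ Hamilton cycles on $[k]$. For each edge $\{v,v'\}$ of each cycle and each $u\notin\{v,v'\}$, assign $\{u,v,v'\}$ to one worker. This uses $n=qk(k-2)$ workers. Let $\operatorname{cut}(m)$ count, with multiplicity, the edges whose endpoints have different signs.

**Proposition 1.** *The tally of a cycle code is*
$$F(m)=S(m)\Big(\frac nk+\operatorname{cut}(m)\Big).\tag{2}$$
*For $q=1$ the margin is $k=n/k+2$. For every $q$, some choice of cycles has margin at least $\frac32\cdot\frac nk-5k\sqrt q$.*

Thus $k(k-2)$ workers already beat repetition, and the range in Theorem 1(a) is optimal up to the value of $c_0$.

### 3.2 Random codes

**Proposition 2.** *For every $n$ and every odd $\ell\le k/2$, some code with $n$ workers of load exactly $\ell$ has margin at least $a_\ell n/k-\sqrt{2nk}$.*

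This guarantee is empty until $n$ reaches order $k^3/\ell$. Cycle codes avoid the loss $\sqrt{2nk}$ because their tally is an exact multiple of $S$. The next section shows that larger loads admit no comparable cancellation.

## 4 Limits of perfect Byzantine tolerance

**Assumption 1.** *The number $k$ is sufficiently large, $\ell\le k^{1/10}$, $n\le k^3$ and $\lambda\ge1$.*

Let $n_1$ and $n_3$ count the workers of load 1 and load 3. Put
$$W=\sum_{i:\,\ell_i\ge5}\sqrt{\ell_i},\qquad \eta=\mu-\min\{\lambda,n_1/k\}.$$
Then $k\mu=n_1+\sqrt3\,n_3+W$ and $0\le\eta\le\mu$.

### 4.1 Sets that cannot be cancelled

Suppose we pair the partitions at random and give partners opposite signs. The election is then as close as possible, and the tally of a correct code must stay small. Its Fourier coefficients must therefore nearly cancel. For odd $d$, the contribution of a $d$-set $T$ can be cancelled only by workers that hold an even number of elements of $T$ and the partners of the rest. The following quantity bounds the expected cancellation.

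**Definition 2.** For odd $d\ge3$ and a $d$-set $T$, let
$$\nu(T)=\sum_{i:\,|T\cap P_i|\text{ even}}(\ell_i/k)^{\,d-|T\cap P_i|}\,\ell_i^{-d/2}.$$
We call $T$ *stable* if $w(T)\ge K_d\,\nu(T)$. The constant $K_d$ depends only on $d$ and is fixed in Appendix C.3.

A *test of order $d$* is an array of numbers $Z(u,R)\ge0$, indexed by $u\in[k]$ and $(d-1)$-sets $R$. It must vanish unless $u\notin R$ and $R+u$ is stable. Its norm is defined by
$$\|Z\|^2=\max_{1\le|U|\le2\ell}\ \frac1{|U|}\sum_R\Big(\sum_{u\in U}Z(u,R)\Big)^2.$$

From now on, $\Lambda$ denotes a factor of at most $(\log k)^C$, where $C$ depends only on the fixed order $d$. It may change from line to line. When $\ell$ is fixed, $\Lambda$ can instead be taken to be a constant depending on $\ell$ and $d$.

**Lemma 2 (Test inequality).** *Under Assumption 1, every test of fixed odd order $d\ge3$ satisfies*
$$\sum_{u,R}Z(u,R)\,w(R+u)\le\Lambda\,\eta\,\|Z\|.$$

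Simple tests show that few workers contain a stable set.

**Lemma 3 (Counting).** *Under Assumption 1, the following hold for $s\ge3$.*

*(i) For fixed odd $d\ge3$ and $h>0$, at most $\Lambda\eta\,(\ell s^{(d+1)/2}\mu/h)^{1/2}$ workers of load at most $s$ contain a stable $d$-set $T$ with $w(T)\ge h$.*

*(ii) Every triple $T$ satisfies*
$$\nu(T)\le\frac1k\sum_{A\subset T,\,|A|=2}\min\{\deg(A),C\mu\}+\frac{\ell\mu}{k^2}\le\frac{C\mu}k.$$

*(iii) If $\mu\le ck^2s^{-5/2}$ for a small absolute constant $c$, then at most $\Lambda\eta\,s^{11/4}\sqrt{\ell\mu}$ workers have $5\le\ell_i\le s$.*

This lemma explains both thresholds for bounded loads, where $\mu$ has order $n/k$. Cancelling a triple requires one of its pairs to lie in about $k$ workers, which forces $\mu\gtrsim k$. Cancelling a 5-set requires one of its triples to lie in about $k$ workers. That triple must be cancelled in turn, which forces $\mu\gtrsim k^2$.

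### 4.2 The two converse theorems

**Theorem 2 (Below the first threshold).** *There is an absolute $c_0>0$ such that, for large $k$, every code with $\ell\le k^{1/10}$ and $n\le c_0k^2$ has $\lambda\le n_1/k$.*

**Theorem 3 (Below the second threshold).** *Consider a sequence of codes with $k\to\infty$, $\lambda\ge1$ and $\ell\le k^{1/10}$. Suppose that either $n\le k^{3-\varepsilon}/\ell$ for a fixed $\varepsilon>0$, or $\ell$ is fixed and $n=o(k^3)$. Then $W=o(n)$.*

For growing loads, Lemma 3 alone loses a power of $\ell$. The proof of Theorem 3 avoids this loss with a test of higher order.

### 4.3 Remarks on the results

**Remark 1.** Fix an odd $\ell\ge3$. Tolerating $b$ Byzantines takes exactly $(2b+1)k$ workers when $2b+1\le c_0k$ and $k$ is large. It takes $(4/3+o(1))bk$ workers when $k\ll b\ll k^2$, and $(2/a_\ell+o(1))bk$ workers when $b\gg k^2$. The saving is in workers and transmitted bits. Repetition still performs the fewest gradient computations.

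**Remark 2.** The converses concern majority encoders and a majority decoder. The exponent $1/10$ has not been optimized. We do not determine the exact gain inside the windows $n=\Theta(k^2)$ and $n=\Theta(k^3/\ell)$. For unbounded $\ell$, the second threshold is located only up to a factor $k^{o(1)}$.

## 5 Conclusions

For loads up to $k^{1/10}$, perfectly tolerant election codes cannot improve on repetition until there are order $k^2$ workers. From there until about $k^3/\ell$ workers, three partitions per worker are asymptotically as good as $\ell$, and the optimal gain is $3/2$. Beyond that point, random assignment is asymptotically optimal.

## Appendix A: Notations and preliminaries

We identify a function on $\{\pm1\}^p$ with its multilinear polynomial. Norms refer to the uniform measure.

**Lemma A.1** ([13], Theorems 5.19, 9.22 and 9.23).

*(i) For odd $d\le s$ with $s$ odd, every degree-$d$ Fourier coefficient of the majority of $s$ bits equals $(-1)^{(d-1)/2}\alpha_{s,d}$, where*
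$$\alpha_{s,d}=\beta_{s-1}\binom{(s-1)/2}{(d-1)/2}\Big/\binom{s-1}{d-1}=\Theta_d(s^{-d/2}).$$

*(ii) If $g\neq0$ has degree at most $r$, then $\|g\|_2\le e^r\|g\|_1$. Moreover, $\mathbb P(|g|\ge x\|g\|_2)\le\exp(-\frac r{2e}x^{2/r})$ for $x\ge(2e)^{r/2}$.*

We also use Bernstein's inequality: a univariate polynomial $g$ of degree at most $r$ satisfies $|g'(0)|\le(r/a)\max_{[-a,a]}|g|$.

**Lemma A.2.** *Let $x_1,\dots,x_p\in\mathbb C$ satisfy $|x_j|\le3/4$, and put $I=\sum_j\operatorname{Im}x_j$. The multilinear polynomial of $\operatorname{sign}(z_1+\dots+z_p)$ has modulus at most $C\sqrt p\,e^{2I^2/p}$ at $x$. If $x$ is real, then independent signs with means $x_j$ sum to zero with probability at most $C/\sqrt p$.*

*Proof.* Let $\pi_r(x)$ be the coefficient of $e^{\mathrm ir\theta}$ in $\psi(\theta)=\prod_j(\cos\theta+\mathrm ix_j\sin\theta)$. For real $x$, this is the probability that the signs sum to $r$. The polynomial in question is therefore $\sum_r\operatorname{sign}(r)\pi_r(x)$, a sum of at most $p+1$ terms. We have
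$$|\cos\theta+\mathrm ix_j\sin\theta|^2=1-(1-|x_j|^2)\sin^2\theta-2\operatorname{Im}x_j\sin\theta\cos\theta.$$
It follows that
$$|\psi(\theta)|^2\le\exp\big(-\tfrac7{16}p\sin^2\theta+2|I||\sin\theta|\big)\le\exp\big(-\tfrac3{16}p\sin^2\theta+4I^2/p\big).$$
Integrating $|\psi|$ gives $|\pi_r(x)|\le Cp^{-1/2}e^{2I^2/p}$, which proves both claims. ∎

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1 and Corollary 1

Part (a) follows from Theorem 2 and the repetition code.

For (b), Proposition 1 with $q=\lfloor n/(k(k-2))\rfloor\to\infty$ gives the lower bound. Conversely, take any code with at most $n$ workers and positive margin. By (1) and Theorem 3,
$$\lambda\le(1+o(1))\frac{\frac32n+W}{k}=\Big(\frac32+o(1)\Big)\frac nk.$$

For (c), the upper bound is (1). Proposition 2 matches it with relative error $O(\sqrt{k^3/(n\ell)})$.

In the corollary, the upper bounds follow from Propositions 1 and 2. The lower bound for $\ell=3$ is Theorem 2 with $n_1=0$. If all loads equal $\ell\ge5$, then $W\ge n$, so Theorem 3 gives the remaining lower bounds. ∎

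### B.2 Proof of Theorem 2

Let $c_0\le1$, and suppose that $\lambda>n_1/k$. Then Assumption 1 holds and
$$k\eta=\sqrt3\,n_3+W.\tag{3}$$
This quantity is positive, because Lemma 1 gives $\lambda\le n_1/k$ when all loads are 1.

We have $\mu\le n\sqrt\ell/k\le k^{1.05}$, so Lemma 3(iii) applies with $s=\ell$. It gives
$$W\le\Lambda\eta\,\ell^{15/4}\sqrt\mu\le\Lambda\eta\,k^{0.9}=o(k\eta).$$
By (3), $W\le n_3$ for large $k$. Hence $k\mu\le3n$ and $\mu\le3c_0k$.

Lemma 3(ii) now gives $\nu(T)\le Cc_0$ for every triple. The triple held by a worker of load 3 has $w(T)\ge3^{-3/2}$, so it is stable if $c_0$ is a small enough absolute constant. Lemma 3(i) with $d=s=3$ and $h=3^{-3/2}$ gives
$$n_3\le\Lambda\eta\sqrt{\ell\mu}=o(k\eta).$$
Both terms on the right of (3) are $o(k\eta)$, a contradiction. ∎

### B.3 Proof of Theorem 3

If $\ell$ is fixed and $n=o(k^3)$, then $\mu=O(n/k)=o(k^2)$. Lemma 3(iii), with constant $\Lambda$, gives
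$$W=O(\mu^{3/2})=O\big(n\sqrt{n/k^3}\big)=o(n).$$

Now let $n\le k^{3-\varepsilon}/\ell$, where we may assume $\varepsilon\le1$. Then
$$\sqrt\ell\,\mu\le n\ell/k\le k^{2-\varepsilon}.\tag{4}$$
Suppose that $W\ge\delta n$ along a subsequence, for a fixed $\delta>0$. Constants below may depend on $\varepsilon$ and $\delta$.

Since $k\mu\le\sqrt3n+W$, we have $W\ge ck\mu$. Group the loads dyadically. For some $5\le\kappa\le\ell$, the class $\mathcal C=\{i:\kappa\le\ell_i<2\kappa\}$ satisfies
$$\sqrt\kappa\,|\mathcal C|\ge ck\mu/\log k.\tag{5}$$
Put $J=\lceil12/\varepsilon\rceil$ and $D=2J+5$, so that $\{7,9,\dots,D\}$ has $J$ elements.

**Step 1: The class has large load.** Suppose $\kappa\le4D$. Then (5) gives $\mu\le Cn(\log k)/k$, so $\ell\mu\le Ck^{2-\varepsilon}\log k$. Lemma 3(iii) with $s=8D$ gives $|\mathcal C|\le\Lambda\mu k^{1-\varepsilon/2}$, contradicting (5). Hence $\kappa>4D$.

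**Step 2: Removing large overlaps.** By (5), $|\mathcal C|\ge c\mu k^{0.95}/\log k$. Put $h=\mu/(k\ell^2)$. Discard every worker of $\mathcal C$ that contains a stable triple with $w(T)\ge h$. By Lemma 3(i), the number discarded is at most
$$\Lambda\mu\,\ell^{5/2}\sqrt k\le\Lambda\mu k^{3/4}=o(|\mathcal C|).$$
Discarding affects only the class. The quantities $\deg$, $w$ and $\nu$ always refer to the whole code. By Lemma 3(ii), each triple $T$ inside a surviving worker satisfies
$$\deg(T)\le\ell^{3/2}w(T)\le\ell^{3/2}\max\{h,K_3\nu(T)\}\le C\ell^{3/2}\mu/k.\tag{6}$$

Call a pair $A$ *heavy* if $\deg(A)>\mu/\ell^2$. Lemma 1 gives $\deg(\{u\})\le C\sqrt\ell\,\mu$, so each $u$ lies in at most $C\ell^{7/2}$ heavy pairs. Thus at most $Ck\ell^7$ triples contain two or more heavy pairs. Discard the surviving workers that contain such a triple. By (6), there are at most $C\ell^{17/2}\mu\le C\mu k^{0.85}=o(|\mathcal C|)$ of them.

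Let $\mathcal G$ be the set of remaining workers, so $|\mathcal G|\ge|\mathcal C|/2$. For $i\in\mathcal G$, the heavy pairs inside $P_i$ are disjoint. Deleting one element from each leaves a set $P_i^\circ$ with no heavy pair and with $|P_i^\circ|\ge\kappa/2\ge2D$.

For a triple $T\subseteq P_i^\circ$, Lemma 3(ii) gives $\nu(T)\le4h$. By (6) and (4),
$$\deg(T)\le\frac{C\mu}{k\sqrt\ell}\le\frac{Ck^{1-\varepsilon}}{\ell}.\tag{7}$$

**Step 3: Most large subsets are stable.** Fix $i\in\mathcal G$. Order $P_i^\circ$ uniformly at random, and let $T_a$ consist of its first $a$ elements. For odd $d$ with $7\le d\le D$,
$$\mathbb E\,\nu(T_d)\le\sum_{a<d,\ a\text{ even}}\binom da\sum_{j=1}^n\mathbb P(T_a\subseteq P_j)\,(\ell_j/k)^{d-a}\ell_j^{-d/2}.$$

The terms with $a\le2$ total at most $Cn(\ell/k)^{d-2}\le Ck^{-1}\ell^{-d/2}$. Here we used $n\le k^3$, $\ell\le k^{1/10}$ and $d\ge7$.

For $a\ge4$, condition on $T_3$. Only the $\deg(T_3)$ workers containing $T_3$ contribute. For such a worker $j$, put $x=\ell_j/\kappa$. The conditional probability that $T_a\subseteq P_j$ is at most $\min\{1,4x\}^{a-3}$. If $x\ge1$, its term is at most $(\ell/k)\kappa^{-d/2}$. If $x<1$, its term is at most
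$$4^{a-3}x^{d/2-3}(\kappa/k)^{d-a}\kappa^{-d/2}\le C(\ell/k)\kappa^{-d/2}.$$

Together with (7), these estimates give $\mathbb E\,\nu(T_d)\le Ck^{-\varepsilon}\kappa^{-d/2}$. On the other hand, $w(T_d)\ge(2\kappa)^{-d/2}$. By Markov's inequality, $T_7,T_9,\dots,T_D$ are all stable with probability at least $1/2$.

**Step 4: Choosing the order.** Let $t(A)$ count the workers $i\in\mathcal G$ with $A\subseteq P_i^\circ$. In the experiment of Step 3, put $\rho_d=t(T_d)/t(T_{d-1})\le1$. Then
$$\prod_{d\in\{7,9,\dots,D\}}\rho_d\ \ge\ \prod_{d=7}^D\rho_d=\frac{t(T_D)}{t(T_6)}\ge k^{-3}.$$
So one of the $J$ odd orders has $\rho_d\ge k^{-3/J}\ge k^{-\varepsilon/4}$. Now choose $i\in\mathcal G$ uniformly as well. There is then a single odd $d\in[7,D]$ for which
$$\mathbb E\big[\rho_d\,\mathbf 1\{T_d\text{ stable}\}\big]\ge k^{-\varepsilon/4}/(2J).\tag{8}$$

**Step 5: The test.** For this $d$, set $Z(u,R)=t(R+u)/t(R)$ if $u\notin R$, $t(R)>0$ and $R+u$ is stable. Set $Z(u,R)=0$ otherwise.

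We have $w(R+u)\ge(2\kappa)^{-d/2}t(R+u)$. Each $P_i^\circ$ contains at least $c\kappa^d$ pairs $(u,R)$ with $u\notin R$. Thus (8) gives
$$\sum_{u,R}Z(u,R)w(R+u)\ge(2\kappa)^{-d/2}\sum_{i\in\mathcal G}\ \sum_{R+u\subseteq P_i^\circ}Z(u,R)\ge c\,\kappa^{d/2}|\mathcal C|\,k^{-\varepsilon/4}.\tag{9}$$

To bound the norm, let $|U|\le2\ell$. The sum $\sum_{u\in U}Z(u,R)$ is at most the average of $|U\cap P_i^\circ|$ over the $t(R)$ workers with $R\subseteq P_i^\circ$. Its square is at most the sum of $|U\cap P_i^\circ|^2$ over those workers. Therefore
$$\sum_R\Big(\sum_{u\in U}Z(u,R)\Big)^2\le(2\kappa)^{d-1}\sum_{i\in\mathcal G}|U\cap P_i^\circ|^2\le(2\kappa)^{d-1}\Big(C|U|\sqrt\kappa\,\mu+\frac{|U|^2\mu}{\ell^2}\Big).$$
The last step uses $t(\{u\})\le\sqrt{2\kappa}\,w(\{u\})\le C\sqrt\kappa\,\mu$ and the absence of heavy pairs in $P_i^\circ$. By (4), $\|Z\|^2\le C\kappa^{d-1}k^{2-\varepsilon}$.

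Lemma 2 and (9) now give $\sqrt\kappa\,|\mathcal C|\le\Lambda\mu k^{1-\varepsilon/4}$. This contradicts (5). ∎

## Appendix C: Proof of Lemmas and Propositions

### C.1 Proof of Lemma 1

Fix $u$, and choose the other $k-1$ signs uniformly subject to their sum being zero. Let $m^\pm$ be the completions with $m_u=\pm1$. The vectors $m^+$ and $-m^-$ have the same law, so
$$\mathbb E\operatorname{maj}(m^+_P)=\tfrac12\,\mathbb E\big[\operatorname{maj}(m_P^+)-\operatorname{maj}(m_P^-)\big].$$
This is zero if $u\notin P$. Otherwise it is the probability that $P\setminus\{u\}$ is tied, which equals $\beta_{s-1}\gamma_s$ with $\gamma_s=\beta_{k-s}/\beta_{k-1}$. The identity $\beta_{j-2}/\beta_j=j/(j-1)$ gives the stated bounds on $\gamma_s$. For uniform $u$, the vector $m^+$ is uniform on $\{S=1\}$. This proves the formula and (1).

Summing over the workers for a fixed $u$ gives
$$\lambda\le\mathbb E[F\mid S=1,\ m_u=1]=\sum_{i:\,u\in P_i}\beta_{\ell_i-1}\gamma_{\ell_i}.\tag{10}$$
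The right side is at least $c\,w(\{u\})$. If $\lambda\ge1$, then $F>0$ on $\{S=1\}$, and $m_u=1$ on more than half of that set. The conditional expectation is therefore at most $2\,\mathbb E[F\mid S=1]\le C\mu$. ∎

### C.2 Proof of Propositions 1 and 2

For an edge $\{v,v'\}$, checking the cases $m_v=m_{v'}$ and $m_v\ne m_{v'}$ gives
$$\sum_{u\notin\{v,v'\}}\operatorname{maj}(m_u,m_v,m_{v'})=(k-2)\frac{m_v+m_{v'}}2+S(m)\,\mathbf 1\{m_v\ne m_{v'}\}.$$
Summing over the edges proves (2). On $\{S=1\}$, the smallest cut of one cycle is 2.

Now choose $q$ independent uniform cyclic orders, and fix $m$ with $S(m)=1$. The expected cut is $q(k+1)/2$. Swapping two positions in one order changes the cut by at most 4. So the martingale that reveals the $qk$ positions has differences at most 4. By Azuma's inequality, the cut is below $qk/2-5k\sqrt q$ with probability at most $e^{-25k/32}<2^{-k}$. A union bound over $m$ proves Proposition 1.

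For Proposition 2, choose the $P_i$ as independent uniform $\ell$-sets. For each $m$ with $S(m)=1$, Lemma 1 and symmetry give $\mathbb EF(m)\ge a_\ell n/k$. By Hoeffding's inequality, $F(m)$ falls more than $\sqrt{2nk}$ below its mean with probability at most $e^{-k}$. A union bound finishes the proof. ∎

### C.3 Proof of Lemma 2

Normalize so that $\|Z\|=1$. We may assume that some worker has load at least 3, since otherwise the left side vanishes. Then $\eta\ge1/k$.

**Step 1: A random pairing.** Choose a uniform *pivot* $u_0\in[k]$ and a uniform perfect matching of the remaining elements. In each pair, label one element $\sigma_u=1$ and the other $\sigma_u=-1$. Introduce a sign $z_j$ for each pair $j$, and set $m_u=\sigma_uz_j$ for $u$ in that pair. Let $m^\pm$ be the completions with $m_{u_0}=\pm1$. Define
$$f(z)=\frac{F(m^+)+F(m^-)}2=\sum_i\operatorname{sign}\Big(\sum_{j\in Q_i}\sigma_{ij}z_j\Big).$$
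Here $Q_i$ is the set of pairs that meet $P_i$ in exactly one element, and $\sigma_{ij}$ is the label of that element.

Let $\mathcal E$ be the event that every $P_i$ contains at most four pairs. Then $\mathbb P(\mathcal E^c)\le Cn\ell^{10}/k^5\le C/k$. Let $\ell_i'$ be the size of $P_i$ after its pairs are deleted. On $\mathcal E$ we have $\ell_i'\ge\max\{1,\ell_i-8\}\ge\ell_i/9$.

Let $\tau(z)=(F(m^+)-F(m^-))/2$. This counts the workers that hold the pivot and are tied on their other partitions. Since $F(m^+)\ge\lambda$ and $F(m^-)\le-\lambda$,
$$|f(z)|\le\tau(z)-\lambda.\tag{11}$$

For a large constant $C_1$, define
$$\eta_u=\#\{i:P_i=\{u\}\}+C_1\sum_{i:\,u\in P_i,\ \ell_i\ge3}\ell_i^{-1/2}-\lambda.$$
By (10), $\eta_u\ge0$. The average of $\eta_u$ over $u$ is $n_1/k-\lambda+C_1(\mu-n_1/k)\le C_1\eta$.

Average (11) over independent signs with means $x_j$, and bound the tie probabilities by Lemma A.2. On $\mathcal E$, this gives
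$$|f(x)|\le\eta_{u_0}\quad\text{for all real }x\text{ with }\|x\|_\infty\le3/4.\tag{12}$$

**Step 2: Stable sets survive the pairing.** Call a set *split* if it omits the pivot and contains no pair. For a split $d$-set $T$, let
$$X_T=(-1)^{(d-1)/2}\,\mathbb E_z[f(z)\,m^T].$$
Let $X_T=0$ if $T$ is not split.

Worker $i$ contributes to $X_T$ only if $P_i$ contains exactly one element of each of the $d$ pairs meeting $T$. By Lemma A.1(i), its contribution is then $(-1)^{|T\setminus P_i|}\alpha_{\ell_i',d}$. This also holds when $u_0\in P_i$, because averaging over the pivot preserves the coefficients that do not involve it.

If $T\subseteq P_i$, then with probability at least $1/2$ the event $\mathcal E$ holds and $P_i$ is split. In that case the contribution is at least $c\ell_i^{-d/2}$.

A negative contribution requires that $|T\cap P_i|$ be even and that all partners of $T\setminus P_i$ lie in $P_i$. The latter has probability at most $(2\ell_i/k)^{|T\setminus P_i|}$. On $\mathcal E$, the contribution has modulus at most $C\ell_i^{-d/2}$. Consequently,
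$$\mathbb E[\mathbf 1_{\mathcal E}X_T]\ge c_d\,w(T)-C_d\,\nu(T),$$
with constants depending only on $d$.

Fix $K_d=2C_d/c_d$, and put $Y=\sum_{u,R}Z(u,R)X_{R+u}$. Since $Z$ is nonnegative and supported on stable sets,
$$\mathbb E[\mathbf 1_{\mathcal E}Y]\ge\frac{c_d}2\sum_{u,R}Z(u,R)\,w(R+u).\tag{13}$$

**Step 3: Writing $Y$ as a derivative.** Fix a pairing in $\mathcal E$. For each pair $j$, let
$$y_j(z)=\sum_{u\in\text{pair }j}\sigma_u\sum_{R:\ R+u\text{ split}}Z(u,R)\,m^R.$$
This polynomial is homogeneous of degree $d-1$ and does not involve $z_j$. By Parseval's identity,
$$|Y|=2^{d-1}\big|\mathbb E_z\langle y(z),(\nabla f)(z/2)\rangle\big|.\tag{14}$$

Let $Q$ be a nonempty set of at most $\ell$ pairs, with union $U$. Each monomial in $z$ of degree $d-1$ arises from $2^{d-1}$ split sets $R$. For any choice of signs, the Cauchy–Schwarz inequality therefore gives
$$\Big\|\sum_{j\in Q}\pm y_j\Big\|_2^2\le2^{d-1}\sum_R\Big(\sum_{u\in U}Z(u,R)\Big)^2\le2^d|Q|.\tag{15}$$

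**Step 4: Bounding the derivative.** Put $L=(\log k)^d$. Call $z$ *good* if $|y_j(z)|\le L$ for every $j$ and
$$\Big|\sum_{j\in Q_i}\sigma_{ij}y_j(z)\Big|\le L\sqrt{|Q_i|}\quad\text{for every }i.$$
By (15) and Lemma A.1(ii), $z$ fails to be good with probability at most $(n+k)e^{-c\log^2k}$. All entries of $Z$ are at most 1, so the inner product in (14) is always at most $k^{O(d)}$ in modulus. The points that are not good thus contribute at most $k^{-2}$ to (14).

For good $z$, consider the univariate polynomial
$$\varphi(\zeta)=f\Big(\frac z2+\zeta\,\frac{y(z)}{4L}\Big).$$
By (12), $|\varphi|\le\eta_{u_0}$ on $[-1,1]$. For complex $|\zeta|\le1$, apply Lemma A.2 to each worker with $Q_i\neq\emptyset$, taking $p=|Q_i|$ and $|I|\le\sqrt{|Q_i|}/4$. This gives $|\varphi(\zeta)|\le Cn\sqrt\ell\le k^4$.

By Cauchy's estimate, every coefficient of $\varphi$ has modulus at most $k^4$. Truncating $\varphi$ at degree $M=\lceil6\log_2k\rceil$ therefore changes it by at most $k^{-2}$ on $[-1/2,1/2]$. Bernstein's inequality for the truncation gives
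$$|\langle y(z),(\nabla f)(z/2)\rangle|=4L|\varphi'(0)|\le8LM(\eta_{u_0}+k^{-2}).$$
Hence $|Y|\le\Lambda(\eta_{u_0}+k^{-2})$ on $\mathcal E$. Average over the pairing, using $\eta_u\ge0$ and $\eta\ge1/k$. We obtain $\mathbb E[\mathbf 1_{\mathcal E}Y]\le\Lambda\eta$, which together with (13) proves the lemma.

**Step 5: Fixed load.** When $\ell$ is fixed, take $C_1\ge\sqrt\ell$ as well. Then (11) gives $|f|\le\eta_{u_0}$ on the whole real cube. The polynomial $f$ has degree at most $\ell$. Apply Bernstein's inequality to $\zeta\mapsto f(z/2+\zeta v/2)$, where $v$ is the vector of signs of $(\nabla f)(z/2)$. This gives
$$\sum_j|(\partial_jf)(z/2)|\le2\ell\,\eta_{u_0}.$$
By (14), (15) and Lemma A.1(ii),
$$|Y|\le C\sum_j\|(\partial_jf)(z/2)\|_2\le Ce^\ell\sum_j\|(\partial_jf)(z/2)\|_1\le2C\ell e^\ell\,\eta_{u_0}.$$
So $\Lambda$ can be taken to be constant in this case. ∎

### C.4 Proof of Lemma 3

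**(i)** Let $\mathcal T$ be the family of stable $d$-sets with $w(T)\ge h$, and put
$$r_u^2=\sum_{T\in\mathcal T:\,u\in T}w(T)^2.$$
Define $Z(u,T\setminus\{u\})=w(T)/r_u$ for $u\in T\in\mathcal T$, and let all other entries be zero. Each row has Euclidean norm at most 1, so $\|Z\|^2\le2\ell$. Lemma 2 gives $\sum_ur_u\le\Lambda\eta\sqrt\ell$.

Let $N_u$ count the workers of load at most $s$ that contain some $T\in\mathcal T$ with $u\in T$. Then
$$r_u^2\ge h\sum_{T\in\mathcal T:\,u\in T}w(T)\ge hs^{-d/2}N_u.$$
Lemma 1 also gives $N_u\le\sqrt s\,w(\{u\})\le C\sqrt s\,\mu$. The geometric mean of these two bounds is
$$N_u\le Cr_u\big(s^{(d+1)/2}\mu/h\big)^{1/2}.$$
Summing over $u$ proves (i).

**(ii)** A worker that meets $T$ in a pair $A$ contributes $\ell_i^{-1/2}/k$ to $\nu(T)$. The sum of $\ell_i^{-1/2}$ over the workers containing $A$ is at most $\deg(A)$, and at most $C\mu$ by Lemma 1. The workers disjoint from $T$ contribute at most $k^{-3}\sum_i\ell_i^{3/2}\le\ell\mu/k^2$.

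**(iii)** Take a worker with $5\le\ell_i\le s$ that contains no stable triple, and a 5-set $T\subseteq P_i$. By (ii), every triple $T'\subset T$ has $w(T')\le C\mu/k$.

A worker $j$ that meets $T$ in four elements contributes $\ell_j^{-3/2}/k$ to $\nu(T)$, and it contains such a triple. These workers therefore contribute at most $C\mu/k^2$ in total. A worker that meets $T$ in zero or two elements contributes at most $\sqrt{\ell_j}/k^3$, for a total of at most $\mu/k^2$.

Thus $\nu(T)\le C\mu/k^2$, while $w(T)\ge s^{-5/2}$. Under the hypothesis of (iii), $T$ is stable.

Every worker with $5\le\ell_i\le s$ therefore contains a stable $d$-set with $w(T)\ge s^{-d/2}$, for $d=3$ or $d=5$. Applying (i) to both orders proves (iii). ∎

## References

[1] J. Sohn, D.-J. Han, B. Choi and J. Moon. Election coding for distributed learning: Protecting SignSGD against Byzantine attacks. NeurIPS, 2020. arXiv:1910.06093.

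[2] J. Bernstein, J. Zhao, K. Azizzadenesheli and A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[3] L. Chen, H. Wang, Z. Charles and D. Papailiopoulos. DRACO: Byzantine-resilient distributed training via redundant gradients. ICML, 2018.

[4] H. Roozbehani and Y. Polyanskiy. On low density majority codes. arXiv:1906.09812, 2019.

[5] A. S. Kulikov and V. V. Podolskii. Computing majority by constant depth majority circuits with low fan-in gates. STACS, 2017.

[6] C. Engels, M. Garg, K. Makino and A. Rao. On expressing majority as a majority of majorities. ECCC TR17-174, 2017.

[7] G. Posobin. Computing majority with low-fan-in majority queries. arXiv:1711.10176, 2017.

[8] K. Amano. Depth two majority circuits for majority and list expanders. MFCS, 2018.

[9] P. Hrubeš, S. Natarajan Ramamoorthy, A. Rao and A. Yehudayoff. Lower bounds on balancing sets and depth-2 threshold circuits. ECCC TR19-026, 2019.

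[10] I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell. On the Fourier tails of bounded functions over the discrete cube. Israel Journal of Mathematics, 2007.

[11] B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. APPROX, 2015.

[12] Y. Filmus, H. Hatami, N. Keller and N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. Israel Journal of Mathematics, 2016.

[13] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
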